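# Simple and Near-Optimal Lower Bounds for Distributed Sketching of Maximal Matchings and Maximal Independent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed sketching model, every vertex of an $n$-vertex graph sends one message about its neighborhood to a referee, and all parties share public randomness. Assadi, Kol, and Oshman (PODC 2020) proved that finding a maximal matching or a maximal independent set (MIS) in this model requires messages of $n^{1/2-o(1)}$ bits in the worst case.

We give a short proof of their theorem by reducing directly from the two-party Index problem. The proof also yields stronger bounds on the worst-case message length, for every constant success probability. For MIS it gives the optimal bound $\Omega(n)$. For maximal matching it gives $\Omega(\sqrt n)$ using only elementary facts about entropy, and $n/2^{O(\sqrt{\log n})}$ when combined with Behrend's progression-free sets.

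## 1 Introduction

We study the following model. Each vertex of a graph $G$ on $[n]$ is a player who knows its own ID and the IDs of its neighbors. The players simultaneously send one message each, called a *sketch*, to a referee. The referee has no input and must output a solution to a problem on $G$. Everyone has access to public coins. Sketches of $n$ bits suffice for every problem, and the question is when much shorter ones do.

Every edge is seen by two players, and protocols can exploit this. For example, sketches of polylogarithmic size suffice for spanning forests [1] and for $(\Delta+1)$-coloring [2]. The same feature complicates lower bounds, because a player's neighbors can speak about its input.

Assadi, Kol, and Oshman [4] showed that maximal matching and MIS nevertheless need sketches of $n^{1/2}/2^{O(\sqrt{\log n})}$ bits, for success probability $0.99$. They left open the gap between this bound and $n$. We give a simpler proof of their theorem, which also closes the gap for MIS and nearly closes it for matching.

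### 1.1 Our Contributions

> **Result 1.** Fix any constant $\delta>0$. A public-coin distributed sketching protocol that succeeds with probability at least $\delta$ on every $n$-vertex graph has worst-case sketch length
> - at least $n/2^{O(\sqrt{\log n})}$ for maximal matching, and
> - $\Omega(n)$ for maximal independent set.

As in [4], sketches are arbitrary functions, and an erring referee may output anything, including non-edges.

The proof in [4] uses dense Ruzsa-Szemerédi graphs, a concentration bound, an auxiliary model with additional players, and separate mutual information estimates for two types of players. It then reduces its matching instances to MIS.

Our proof consists of one short simulation lemma, applied to one construction for each problem. The matching construction takes a base graph as a parameter. A complete bipartite base graph already gives $\Omega(\sqrt n)$, so the theorem of [4] follows with no additive combinatorics. A Ruzsa-Szemerédi base graph gives the near-linear bound by the same proof.

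### 1.2 Our Techniques

In the Index problem, Alice holds a random string and sends one message to Bob, who must guess the bit at a random position known only to him. We encode Alice's string in some of the edges of a graph, and arrange that a correct solution usually reveals Bob's bit. Alice has to produce the sketches of all endpoints of her edges, but their neighborhoods depend on Bob's position. In our constructions, each of these vertices has only *two* possible neighborhoods from Alice's point of view. She sends both sketches, and Bob keeps the right one.

**Matching.** Following [3, 4], we take many copies of a base graph and glue them together outside a hidden induced matching. In [4], each glued vertex belongs to all the copies. It can therefore see which of its neighbors are also glued, and so learn about the hidden matching.

We instead place the copies in a square grid, and glue left vertices along rows and right vertices along columns. A glued left vertex now looks into the right sides of the copies in its row, and these are disjoint whichever matching was hidden. After a random relabeling, its view depends on the hidden matching only through whether the vertex itself was glued.

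**MIS.** The streaming lower bounds of [2, 9] take two identical graphs and join them completely, except at the queried vertices. In our model the joining edges would reveal the query to the players. We use two *independent* graphs with *independent* queries. Each half then sees only the query of the other half, which is of no use to it.

### 1.3 Related Work

The model was introduced by Becker et al. [6]. Sending the sketches for a constant number of possible neighborhoods is their idea. They used it for deterministic lower bounds on triangle detection and diameter, and randomized lower bounds followed in [7]. Lemma 2.2 combines this idea with the standard lower bound for Index [11].

Gluing randomly labeled Ruzsa-Szemerédi graphs comes from Assadi, Khanna, Li, and Yaroslavtsev [3]. It was adapted to this model in [4], from which we also take the terms *public* and *unique*. The two-copy gadget for MIS is due to Assadi, Chen, and Khanna [2] and to Cormode, Dark, and Konrad [9], and a version of it appears in [4]. The new ingredients here are the grid and the independence of the two halves.

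Assadi, Kol, and Zhang [5] proved multi-round lower bounds for both problems, with a smaller exponent than [4] in the one-round case. Other lower bounds in this model concern spanning forests and connectivity [12, 14, 16], as well as BFS trees and the verification of a given MIS [13]. We know of no earlier improvement on the one-round bounds of [4] for general sketches.

## 2 Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are in base 2. We use $\mathbb H$ for Shannon entropy and $h$ for the binary entropy function.

### 2.1 Communication Model

In a *$b$-bit protocol*, each vertex computes a string in $\{0,1\}^b$ from its ID, its neighborhood, and the public coins. Allowing sketches of length *at most* $b$ changes the cost by at most one bit. The protocol *succeeds* if the referee's output is a correct solution, meaning a maximal matching or an MIS of the input graph, as appropriate.

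The following routine fact lets us consider only deterministic protocols with success probability $0.9$.

**Fact 2.1.** *For either problem, let $\mathcal D$ be a distribution over $n_0$-vertex graphs on which every deterministic $b$-bit protocol succeeds with probability at most $0.9$. Let $n\ge \ell n_0$. Then every public-coin $b$-bit protocol for $n$-vertex graphs succeeds with probability at most $0.9^\ell$ on some disjoint union of $\ell$ graphs from the support of $\mathcal D$ and isolated vertices.*

*Proof.* Place independent samples $G_1,\dots,G_\ell$ of $\mathcal D$ on fixed disjoint blocks of IDs, and leave the other vertices isolated. By averaging, we may fix the public coins. Let $\Pi_i$ be the sketches of block $i$, and let
$$p_i(\Pi_i)=\max_S \Pr[S\text{ is correct for }G_i\mid \Pi_i].$$
Outputting the maximizer defines a $b$-bit protocol for $\mathcal D$, so $\mathbb E\,p_i\le0.9$. The pairs $(G_i,\Pi_i)$ are independent, and an output is correct only if its restriction to every block is correct. Hence the success probability is at most $\mathbb E\prod_i p_i\le 0.9^\ell$. ∎

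### 2.2 Ruzsa-Szemerédi Graphs

An *$(N,r,t)$-base graph* is a bipartite graph with $N$ vertices on each side whose edges are partitioned into $t$ induced matchings, each of size $r$. We use two examples.

**The complete graph.** $K_{N,N}$ is an $(N,1,N^2)$-base graph, since a single edge is an induced matching. This example suffices for the theorem of [4].

**The Ruzsa-Szemerédi graph [15].** Behrend's theorem [8] provides a constant $C$ such that, for all $N\ge2$, some set $D\subseteq[\lfloor N/2\rfloor]$ of size $r\ge N/2^{C\sqrt{\log N}}$ has no nontrivial three-term arithmetic progression. Let both sides be $\mathbb Z_N$, and take the matchings
$$M_j=\{(j+a,\ j+2a):a\in D\},\qquad j\in\mathbb Z_N .$$
They are edge-disjoint, because an edge determines $a$ and then $j$. If $(j+a,\,j+2a')$ is an edge with $a,a'\in D$, then $2a'\equiv a+a''\pmod N$ for some $a''\in D$. Both sides of this congruence lie in $[2,N]$, so they are equal, and hence $a=a'$. Thus each $M_j$ is induced, and we have an $(N,r,N)$-base graph.

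### 2.3 A Reduction from Index

We use the chain rule, subadditivity of entropy, and Fano's inequality [10]. In the next lemma, Alice knows $(Z,R)$ and Bob knows $Q$.

**Lemma 2.2.** *Let $Z$ be uniform in $\{0,1\}^m$ and let $e$ be uniform in $[m]$. Let $G$ be a graph on $[n]$ determined by $Z$ and a random variable $Q$. Let $W$ be a set of $w$ vertices determined by a random variable $R$. Suppose that:*

1. *$Q$ determines $R$ and $e$, $Z$ is independent of $Q$, and $e$ is independent of $R$.*
2. *The neighborhood of each vertex outside $W$ is determined by $Q$.*
3. *Each vertex of $W$ has two candidate neighborhoods, both determined by $(Z,R)$, and $Q$ selects one that is its neighborhood in $G$.*
4. *There is a function $g$ such that $\Pr[g(S,Q)=Z_e\mid G=H]\ge 3/4$ for every possible graph $H$ and every correct solution $S$ for $H$.*

*Then every deterministic $b$-bit protocol that succeeds on $G$ with probability at least $0.9$ has $b\ge m/(26w)$.*

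*Proof.* Alice sends a message $A$ that lists, for each vertex of $W$, its sketches on both candidate neighborhoods. This is a function of $(Z,R)$ and has $2wb$ bits.

By (2) and (3), Bob obtains all the sketches of $G$ from $A$ and $Q$. He computes the referee's output $S$ and guesses $g(S,Q)$. By (4), his guess equals $Z_e$ with probability at least $0.9\cdot\frac34>\frac23$. Therefore
$$
\begin{aligned}
m-2wb&\le \mathbb H(Z\mid A,R)\le\sum_{i=1}^m \mathbb H(Z_i\mid A,R)\\
&=m\cdot \mathbb H(Z_e\mid A,R,e)=m\cdot \mathbb H(Z_e\mid A,Q)\le m\cdot h(1/3)\le \tfrac{12}{13}\,m .
\end{aligned}
$$
The first inequality holds because $Z$ is independent of $R$. The first equality holds because $e$ is independent of $(Z,R)$. The second holds because $Q$ determines $(R,e)$ and, given $(R,e)$, is independent of $(Z,A)$. The step after it is Fano's inequality. Rearranging gives the lemma. ∎

## 3 A Lower Bound for Maximal Matching

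**Theorem 1.** *Fix a constant $\delta>0$. Suppose a public-coin $b$-bit protocol finds a maximal matching with probability at least $\delta$ on every $n$-vertex bipartite graph. Then $b=\Omega(\sqrt n)$, and in fact $b\ge n/2^{O(\sqrt{\log n})}$.*

Only the second bound uses Behrend's theorem. For the first, the reader may take $B=K_{N,N}$ and $r=1$ throughout, so that each $M_j$ below is a single edge.

### 3.1 A Hard Distribution for Maximal Matching

Fix an $(N,r,t)$-base graph $B$ with induced matchings $M_1,\dots,M_t$, and set $k=\lceil 8N/r\rceil$.

> **Distribution $\mathcal D_{\mathsf{MM}}$.**
> 1. Take $k^2$ disjoint copies $B_{p,q}$ of $B$, one for each row $p\in[k]$ and column $q\in[k]$. For each edge of each copy, toss an independent fair coin to decide whether the edge is kept.
> 2. Choose $j\in[t]$ uniformly at random.
> 3. For each *left* vertex of $B$ not covered by $M_j$, merge its $k$ copies in each *row* into one vertex. For each *right* vertex of $B$ not covered by $M_j$, merge its $k$ copies in each *column* into one vertex.
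> 4. Assign IDs to the resulting vertices by a uniformly random bijection $\sigma$ onto $[n_0]$. Call the graph $G$.

Merged vertices are called *public*, and the others are called *unique*. There are $2k(N-r)$ public vertices and $2k^2r$ unique ones. Since $k\le 9N/r$,
$$n_0=2k(N-r)+2k^2r\le 180N^2/r. \tag{1}$$
Copies in different rows share no left vertex, and copies in different columns share no right vertex. So $G$ is a simple bipartite graph.

The copies of the edges of $M_j$, whether kept or not, form $k^2r$ disjoint pairs of unique vertices. We call these the *special pairs*.

**Claim 3.1.** *Let $S$ be a maximal matching of $G$. At least $3/4$ of the special pairs have the property that the pair is in $S$ if and only if it was kept.*

*Proof.* A pair that was not kept is not in $S$. If a kept special pair is not in $S$, then by maximality one of its endpoints is matched to a vertex outside the pair. That vertex is public, because $M_j$ is induced. Each public vertex is matched at most once, so there are at most $2kN\le k^2r/4$ such pairs. ∎

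### 3.2 The Lower Bound for Distribution $\mathcal D_{\mathsf{MM}}$

**Lemma 3.2.** *Every deterministic $b$-bit protocol that succeeds on $\mathcal D_{\mathsf{MM}}$ with probability at least $0.9$ has $b\ge rt/(52N)$.*

*Proof.* After sampling $G$, choose a copy $c=(p,q)$ and an edge $e\in M_j$ uniformly and independently. Then $e$ is uniform over the $m=rt$ edges of $B$, and it determines $j$.

Let $\Lambda$ be the table that gives the ID of every *right* vertex of every copy in *row* $p$, and of every *left* vertex of every copy in *column* $q$. Define:

- $Z\in\{0,1\}^{E(B)}$, the coins of copy $c$;
- $R=(c,\ \Lambda,\ \text{the coins of all other copies})$;
- $Q=(R,e,\sigma)$;
- $W$, the IDs of the $2N$ vertices of copy $c$, all of which appear in $\Lambda$.

We check the four conditions of Lemma 2.2.

*Condition 1.* The coins $Z$ are independent of $Q$. Right vertices are merged only within columns, and left vertices only within rows. So the $2kN$ entries of $\Lambda$ refer to *distinct* vertices of $G$, whatever $j$ is. Given $c$, $e$, and all the coins, $\Lambda$ is therefore a uniformly random list of $2kN$ distinct IDs. Since $c$ and the coins are also independent of $e$, it follows that $R$ is independent of $e$.

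*Condition 2.* A vertex outside $W$ touches no edge of copy $c$. Its neighborhood is determined by $j$, $\sigma$, and the coins of the other copies.

*Condition 3.* Let $x$ be a left vertex of $B$. For $q'\in[k]$, let $\Gamma_{q'}(x)$ be the set of IDs of the right vertices joined to $x$ by kept edges in $B_{p,q'}$. These sets are determined by $\Lambda$ and the coins, and hence by $(Z,R)$. The neighborhood in $G$ of the copy of $x$ in $B_{p,q}$ is
$$\Gamma_q(x)\ \text{ if $M_j$ covers $x$},\qquad\qquad \bigcup_{q'\in[k]}\Gamma_{q'}(x)\ \text{ otherwise}.$$
These are the two candidates, and $Q$ selects between them because it determines $j$. Right vertices are symmetric, with column $q$ in place of row $p$.

*Condition 4.* Let $g(S,Q)=1$ exactly when $S$ contains the copy of $e$ in $B_{p,q}$. Given $j$, $\sigma$, and all the coins, which together determine $G$, this copy of $e$ is a uniformly random special pair. By Claim 3.1, the guess equals $Z_e$ with probability at least $3/4$.

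Lemma 2.2 with $m=rt$ and $w=2N$ completes the proof. ∎

*Proof of Theorem 1.* Choose a constant $\ell$ with $0.9^\ell<\delta$. By Fact 2.1, Lemma 3.2, and (1), we have $b\ge rt/(52N)$ for every base graph that satisfies $180\,\ell N^2/r\le n$.

For $K_{N,N}$, take $N=\lfloor\sqrt{n/(180\ell)}\rfloor$. This gives $b\ge N/52=\Omega(\sqrt n)$.

For the Ruzsa-Szemerédi graph, take $N=\lfloor n/(180\,\ell\cdot 2^{C\sqrt{\log n}})\rfloor$. Then $N/r\le 2^{C\sqrt{\log n}}$, so the size condition holds. Since $t=N$, this gives $b\ge r/52\ge n/2^{O(\sqrt{\log n})}$. ∎

**Remark 3.3 (Average sketch length).** It is remarked in [4] that their matching bound extends to the average sketch length. So does Lemma 3.2, up to constants, for both of our base graphs.

Suppose a protocol succeeds on $\mathcal D_{\mathsf{MM}}$ with probability at least $0.9$, and its sketches have expected total length $T=n_0\bar b$. Include its public coins in $R$. The unique vertices of the random copy $c$ send at most $T/k^2$ bits in expectation, and its public vertices send at most $T/k$.

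Each vertex of $B$ is covered by $M_j$ with probability exactly $\rho=r/N\le 1/2$, independently of $(Z,R)$. Hence Alice's $4N$ sketches have expected total length at most
$$\frac{T}{\rho k^2}+\frac{T}{(1-\rho)k}\le \frac{3T}{k}\le 60N\bar b .$$
A string of length $s$ has a prefix-free encoding of length $2s+1$, so $\mathbb H(A)\le120N\bar b+4N$. The proof of Lemma 2.2 shows that $\mathbb H(A)\ge rt/13$. Thus $\bar b=\Omega(rt/N)$ for large $N$.

## 4 A Lower Bound for Maximal Independent Set

**Theorem 2.** *Fix a constant $\delta>0$. Suppose a public-coin $b$-bit protocol finds a maximal independent set with probability at least $\delta$ on every $n$-vertex graph. Then $b=\Omega(n)$.*

Let $V_1$ and $V_2$ be fixed disjoint sets of $N$ IDs, each identified with $[N]$.

> **Distribution $\mathcal D_{\mathsf{MIS}}$.**
> 1. Independently for $i=1,2$, choose a uniformly random graph $G_i$ on $V_i$ and an independent, uniformly random pair of vertices $e_i\subseteq V_i$. Let $P_i=V_i\setminus e_i$.
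> 2. Let $G$ consist of $G_1$, $G_2$, and all edges between $P_1$ and $P_2$.

**Claim 4.1.** *Every MIS $S$ of $G$ is disjoint from $P_1$ or from $P_2$. If $S$ is disjoint from $P_i$, then $e_i$ is an edge if and only if $e_i\not\subseteq S$.*

*Proof.* The first statement holds because $P_1$ and $P_2$ are completely joined. Suppose $S\cap P_i=\emptyset$. If $e_i$ is an edge, then $S$ cannot contain both of its vertices. If $e_i$ is not an edge, then all neighbors of its two vertices lie in $P_i$, so by maximality both vertices are in $S$. ∎

*Proof of Theorem 2.* After sampling $G$, choose $c\in\{1,2\}$ uniformly, let $d=3-c$, and toss a fair coin $\beta$. Let $Z$ be the vector of $m=\binom N2$ edge indicators of $G_c$, and set
$$e=e_c,\qquad R=(c,G_d,e_d),\qquad Q=(R,e,\beta),\qquad W=V_c .$$
We check the conditions of Lemma 2.2.

*Condition 1.* The variables $Z$, $e$, $R$, and $\beta$ are mutually independent.

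*Condition 2.* The neighborhood of a vertex in $V_d$ is determined by $G_d$, $e_1$, and $e_2$.

*Condition 3.* Let $\Gamma(v)$ be the neighborhood of $v\in V_c$ in $G_c$. Its neighborhood in $G$ is $\Gamma(v)$ if $v\in e$, and $\Gamma(v)\cup P_d$ otherwise. Both sets are determined by $(Z,R)$.

*Condition 4.* If $S\cap P_c=\emptyset$, guess that $e$ is an edge exactly when $e\not\subseteq S$. Otherwise, guess $\beta$. Fix $G_1,G_2,e_1,e_2$ and an MIS $S$ of $G$. By Claim 4.1, the first case occurs with probability at least $1/2$ over $c$, and the guess is then correct. In the second case it is correct with probability $1/2$. So the guess is correct with probability at least $3/4$.

By Lemma 2.2, a deterministic protocol that succeeds on $\mathcal D_{\mathsf{MIS}}$ with probability at least $0.9$ needs $\binom N2/(26N)=(N-1)/52$ bits per sketch. Now choose a constant $\ell$ with $0.9^\ell<\delta$, and apply Fact 2.1 with $N=\lfloor n/(2\ell)\rfloor$. This gives $b\ge (N-1)/52=\Omega(n)$. ∎
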